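# Limits of Boundary Defense: Semidefinite Relaxation Spreads Small Attacks That Weaker Relaxations Contain

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary defense, introduced by Jin, Lavaei, Sojoudi and Baldick, keeps the errors of a convex $\ell_1$ state estimator inside an attacked zone. Its vulnerability index can only improve when second-order cone constraints are added. We show that further tightening destroys the guarantee. We consider noiseless data, small attacks on power meters, and measurement systems in which voltage meters outweigh power meters and flow meters outweigh injection meters. On these systems the linear and second-order cone estimators are exact on every unattacked line. Any convex relaxation with this property on all such systems is, to first order, no tighter than the second-order cone. The semidefinite relaxation fails for every such system on a square grid of any size: an arbitrarily small attack on the lines of the central bus causes an error on the perimeter. Semidefinite constraints imposed face by face fail in the same way. When phase angles are equal, flows are metered symmetrically and injections are not metered, we solve the semidefinite program exactly for a family of attacks. For all weights in this class, the worst-case relative error at distance $r$ on a large square grid is $\Omega(r^{-4})$. On a general network, the best containment radius at an inverse-polynomial tolerance equals the tree-length up to a logarithmic factor.

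---

A state estimator that receives false data in one area should not return wrong answers in another. Jin, Lavaei, Sojoudi and Baldick [1] developed this requirement into a theory of *boundary defense*. Step 1 of their method fits the quantities $x_k=|v_k|^2$ and $x_{ij}=v_i\bar v_j$ by minimizing an $\ell_1$ loss. Step 2 recovers the phase angles. The first step is a linear program (LP), or a second-order cone program (SOCP) if each line must satisfy $|x_{ij}|^2\le x_ix_j$. They assign a vulnerability index to each line and give conditions under which errors cannot cross lines with index below 1. They also prove that the cone constraints never increase an index.

This suggests improving their results by adding more valid constraints. The tightest convex set containing all physical states is that of the semidefinite program (SDP), which [1] sets aside because of its cost. Zhu and Giannakis [2] proposed the SDP for robust estimation, and penalized versions come with bounds on the overall error [3, 4]. Cheaper constraints that treat one cycle at a time [5] have been used to identify bad data [6]. To our knowledge, the location of the errors of these estimators has not been analyzed. We show that this route to improvement is closed, and we bound how far the errors travel.

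## Tighter relaxation meets boundary defense

We work where the defense of [1] is strongest. A measurement system is *dominant* if the voltage meter at each bus outweighs the nearby power meters, and the flow meters on each line outweigh the injection meters at its ends (Definition 2S). Every line then has vulnerability index below 1. The class includes every system without injection meters that measures active and reactive flow at one or both ends of each line, once its voltage weights are large enough. Throughout, there is no dense noise and the voltage meters are not attacked.

**Theorem 1 (The cone constraints cannot be tightened).** *On every dominant system, under all sufficiently small attacks, the LP and SOCP estimates are exact at all buses and on all lines with clean flow meters. If a convex relaxation has this property, then its tangent cone at the true state contains that of the SOCP.*

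Formal statements of all theorems are in the supplementary material. Theorem 1 does not contradict [1], whose guarantees concern only the LP and the SOCP. It leaves open whether a tighter relaxation might work with well-chosen weights, or at the price of a wider boundary. For the SDP, neither is possible within the dominant class.

## From local attack to global error

**Theorem 2 (Unbounded propagation).** *Fix any operating point with nonzero voltages and any dominant system. There are arbitrarily small attacks on the lines of one bus with the following effects.*

1. *On a ring, every SDP minimizer is wrong on every unattacked line.*
2. *On a square grid attacked at its center, every SDP minimizer is wrong on a perimeter line. This also holds if the semidefinite constraint is imposed only on each unit face.*

A wrong line produces a nonzero residual on a clean meter, so Step 1 reports bad data there.

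The usual remedies do not restore containment. Voltage limits, angle limits and further convex constraints leave the minimizers unchanged, provided they admit all states near the true one (Lemma 1S). A penalty that promotes rank one, as in [3], can only force the attacker to use a larger zone. On the square grid with magnitudes fixed, and for penalties that keep each one-line problem sharply exact, a zone of size independent of the grid still suffices (Theorem 3S).

## Relating containment to network structure

To quantify the errors we consider *symmetric* systems. The main case has equal phase angles, no injection meters, and four flow meters per line, weighted alike at the two ends. The weights may vary arbitrarily from line to line.

For a family of attacks we find the SDP estimate exactly. It is the average of the lifts of two physical states, $v_ke^{\mathrm i\varphi_k}$ and $v_ke^{-\mathrm i\varphi_k}$. Here $\varphi$ solves a lossless power flow in which the meter weights play the role of susceptances. Estimation errors therefore spread according to power transfer distribution factors, as line outages do [7, 8].

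Let $\lambda(r)$ be the worst ratio of the error at distance at least $r$ to the size of a small single-bus attack. For the LP and SOCP, $\lambda(1)=0$. The *tree-length* $\operatorname{tl}(G)$ is the least possible value of the largest bag diameter in a tree decomposition, with distances measured in $G$ [9].

**Theorem 3 (Leakage of the SDP).** *Let $G$ have $n$ buses and $m$ lines, and let the true phase angles be equal.*

1. *Every symmetric dominant system has $\lambda(r)\ge(3nm)^{-2}$ whenever $6r+2\le\operatorname{tl}(G)$. On a square grid of radius at least $4r$, it has $\lambda(r)\ge cr^{-4}$ for an absolute constant $c>0$.*
2. *For every $\delta>0$, some symmetric dominant system has $\lambda(r)\le\delta$ for all $r>2\operatorname{tl}(G)\lfloor\log_2n\rfloor$.*

At tolerance $(3nm)^{-2}$, the best radius that weighting can achieve is thus the tree-length, up to a factor $O(\log n)$. In [1], bags with few buses make robustness easier to certify. For the SDP, what matters is the diameter of the bags. There are networks of treewidth 2 and maximum degree 3, with uniform flow weights, in which a fixed fraction of the attack reappears arbitrarily far away (Theorem 4S).

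At equal angles these errors affect line flows and alarms, but not angles. At nearby loaded states they affect angles too. On a lossless 2-connected network with generic flow weights, every bus beyond the neighbors of the attacked one has a line whose angle is overestimated. On the same data, the SOCP pipeline returns every voltage exactly (Corollary 1S).

## Conclusion

For containing small attacks on dominant systems, the second-order cone of [1] is, to first order, the tightest usable relaxation. The reason to prefer it to the SDP is not only computational.

Our results concern Step 1, except for the last part of Corollary 1S. The quantitative lower bounds need a symmetric system and are worst-case over the attacked bus. At general operating points we prove only that distant errors are nonzero. We do not treat dense noise or non-dominant systems, and we do not know whether the exponent 4 or the logarithmic gap in Theorem 3 can be improved.

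## Method summary

An SDP estimate assigns a unit vector to each bus, and a line is *slack* if its two vectors are not parallel. An unattacked line cannot be the only slack line at a bus, because turning that bus's vector would improve the line at first order and harm the others only at second order. This is the zero forcing rule of [10].

The exact solution is verified by a dual certificate of the kind used in angular synchronization [11], together with the standard ground-state identity for Laplacians.

Transfer factors are known to decay as $r^{-2}$ on the uniform lattice [8]. Our lower bound holds for all conductances and comes from a cycle and a cut that cross at two distant places. The commutator identity behind it is in the spirit of Kitaev's flow of a matrix [12, Appendix C]. The link to tree-length uses the layering of [9] and the tree spanners of [13].

## References

1. M. Jin, J. Lavaei, S. Sojoudi, R. Baldick. Boundary defense against cyber threat for power system operation. arXiv:1908.10315, 2019.
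2. H. Zhu, G. B. Giannakis. Robust power system state estimation for the nonlinear AC flow model. arXiv:1206.4900, 2012.
3. Y. Zhang, R. Madani, J. Lavaei. Conic relaxations for power system state estimation with line measurements. arXiv:1704.00133, 2017.
4. I. Molybog, R. Madani, J. Lavaei. Conic optimization for robust quadratic regression: deterministic bounds and statistical analysis. *IEEE CDC*, 2018.
5. B. Kocuk, S. S. Dey, X. A. Sun. Strong SOCP relaxations for the optimal power flow problem. *Oper. Res.* 64, 2016.
6. H. Ghassempour Aghamolki, Z. Miao, L. Fan. SOCP convex relaxation-based simultaneous state estimation and bad data identification. arXiv:1804.05130, 2018.
7. L. Guo, C. Liang, A. Zocca, S. H. Low, A. Wierman. Line failure localization of power networks, Part I: non-cut outages. arXiv:2005.10199, 2020.
8. J. Strake et al. Non-local impact of link failures in linear flow networks. arXiv:1811.08683, 2018.
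9. Y. Dourisboure, C. Gavoille. Tree-decompositions with bags of small diameter. *Discrete Math.* 307, 2007.
10. AIM Minimum Rank – Special Graphs Work Group. Zero forcing sets and the minimum rank of graphs. *Linear Algebra Appl.* 428, 2008.
11. A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163, 2017.
12. A. Kitaev. Anyons in an exactly solved model and beyond. *Ann. Phys.* 321, 2006.
13. F. F. Dragan, E. Köhler. An approximation algorithm for the tree $t$-spanner problem on unweighted graphs via generalized chordal graphs. *Algorithmica* 69, 2014.

---

# Supplementary Material

Section A sets up the model. Sections B, C and D give the formal versions of Theorems 1, 2 and 3. Two proofs are deferred to Section E.

## A. Preliminaries

### A.1 Notations

The network $G=(\mathcal N,\mathcal L)$ is a connected simple graph with $n\ge2$ buses and $m$ lines. We write $N[o]$ for a bus $o$ together with its neighbors. The distance $d(e,f)$ between two lines is the least distance between their endpoints.

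The square grid $G_R$, $R\ge2$, has bus set $\{-R,\dots,R\}^2$. Its buses with $\|k\|_\infty=s$ form a cycle $Q_s$, and $Q_R$ is the perimeter. A *face* is a unit square. Inner products are linear in the first argument.

### A.2 Power system modeling

Following [1], a voltage vector $v$ is lifted to the point of $V=\mathbb R^{\mathcal N}\times\mathbb C^{\mathcal L}$ with $x_k=|v_k|^2$ and $x_{ij}=\overline{x_{ji}}=v_i\bar v_j$. The true state $v$ has nonzero entries, and its lift is $x^\natural$. On a line $\ell=(i,j)$ with admittance $g_\ell+\mathrm i\beta_\ell\ne0$, the flows are

$$p_{ij}=g_\ell x_i-g_\ell\Re x_{ij}-\beta_\ell\Im x_{ij},\qquad q_{ij}=-(\beta_\ell+\tfrac12\beta^{\rm sh}_\ell)x_i+\beta_\ell\Re x_{ij}-g_\ell\Im x_{ij}.$$

Injections are sums of flows. The line is *lossless* if $g_\ell=0$.

**Definition 1S (Relaxations).** A *relaxation* is a closed convex set $K\subseteq V$ containing the lifts of all states in a neighborhood of $v$. The LP uses $K=V$. The SOCP uses
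$$K_{\rm soc}=\{x:\ x_k\ge0,\ |x_{ij}|^2\le x_ix_j\}.$$
The set $K_{\rm sdp}$ consists of the points that extend to a positive semidefinite $n\times n$ matrix. On $G_R$, the set $K_{\rm cyc}$ consists of the points whose restriction to each face extends to a positive semidefinite $4\times4$ matrix.

### A.3 Measurement model

Each row of the sensing matrix $A$ is a meter multiplied by a positive weight. Every bus has a voltage row $w_kx_k$, and the flow and injection rows form the submatrix $A_P$. The data are $y=Ax^\natural+b$, where $b$ vanishes on the voltage rows. Step 1 solves
$$\min_{x\in K}\ \|y-Ax\|_1. \tag{1}$$

We use three directions in $V$, each zero in the coordinates not mentioned.

- $E_k$ equals 1 at bus $k$.
- $D_k(x)$ equals 1 at bus $k$ and $x_\ell/(2x_k)$ on each line $\ell$ at $k$. It is the velocity of $x$ when $v_k$ is rescaled.
- $E_\ell(\zeta)$ equals $x^\natural_\ell\zeta$ on line $\ell$.

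Let $F_\ell(\zeta)$ and $I_\ell(\zeta)$ be the $\ell_1$ norms of the flow part and the injection part of $AE_\ell(\zeta)$.

**Definition 2S (Dominant system).** The system is *dominant* if, for all lines $\ell$, all $\zeta\ne0$ and all buses $k$,
$$F_\ell(\zeta)>I_\ell(\zeta),\qquad w_k>\max\{\|A_PE_k\|_1,\ \|A_PD_k(x^\natural)\|_1\}.$$

For example, take lossless lines without shunts, four flow rows of unit Euclidean norm per line, no injection meters and $w_k=\deg k$. At the flat state $v=\mathbf 1$, both terms in the maximum equal $\deg(k)/\sqrt2$.

In a dominant system, every vulnerability index of [1], computed from $A$, is below 1. To see this, put multipliers in $[-1,1]$ on the defective meters. Their effect on a boundary line $\ell$ is a linear functional bounded by $I_\ell$. By the Hahn–Banach theorem, it is cancelled by multipliers of modulus below 1 on the flow meters of $\ell$. What remains at a boundary bus $k$ is at most $\|A_PE_k\|_1<w_k$, and the voltage meter cancels it. (When computing the index, [1] scales the voltage rows down by a degree factor. Increasing $w_k$ by that factor covers this convention.)

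Dominance makes each $F_\ell$ a norm and $A$ injective. Hence (1) has minimizers, and comparison with $x^\natural$ shows that each minimizer $\hat x$ satisfies
$$\|A(\hat x-x^\natural)\|_1\le2\|b\|_1. \tag{2}$$

**Lemma 1S (Nothing is locally tighter than the SDP).** *Every relaxation contains all points of $K_{\rm sdp}$ sufficiently close to $x^\natural$. Consequently, for a dominant system and small $b$, every relaxation $K\subseteq K_{\rm sdp}$ has the same minimizers as $K_{\rm sdp}$.*

*Proof.* In a positive semidefinite extension of $x^\natural$, the Gram vectors at the ends of each line are parallel. Since $G$ is connected, the only extension is $vv^*$. By compactness, every positive semidefinite extension $X$ of a nearby point is close to $vv^*$.

Put $\xi_0=Xv/\sqrt{v^*Xv}$, which is close to $v$. The matrix $X-\xi_0\xi_0^*$ is small, and it is positive semidefinite by Cauchy–Schwarz. Write it as $\sum_{a=1}^n\xi_a\xi_a^*$ with small $\xi_a$. Then $X$ is the average of $\xi\xi^*$ over the states $\xi=\xi_0\pm\xi_1\pm\dots\pm\xi_n$, all of which are close to $v$. The second claim follows from (2). ∎

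When $x$ has the true magnitudes, we write $Y_\ell=x_\ell/x^\natural_\ell$, so that the truth is $Y\equiv1$. Such an $x$ lies in $K_{\rm soc}$ if and only if all $|Y_\ell|\le1$. It lies in $K_{\rm sdp}$ if and only if $Y_{ij}=\langle U_i,U_j\rangle$ for some unit vectors $U_k$.

**Definition 3S (Attacks with targets).** The attack with *targets* $T\in\mathbb C^{\mathcal L}$ is $b=A\sum_\ell E_\ell(T_\ell-1)$. Its *size* is $\max_\ell|T_\ell-1|$. It is an attack *at bus $o$* if $T_\ell=1$ on every line not incident to $o$.

An attack at $o$ alters only flow meters on the lines at $o$ and injection meters in $N[o]$.

## B. Containment and the second-order cone

**Lemma 2S (Exact magnitudes and line descent).** *Let the system be dominant.*

1. *If $K$ is $V$, $K_{\rm soc}$, $K_{\rm cyc}$ or $K_{\rm sdp}$ and $b$ is small, every minimizer has the true magnitudes.*
2. *Suppose that $x$ has the true magnitudes and the flow meters on $\ell$ report a target $T_\ell$. For $t\in[0,1]$, replacing $Y_\ell$ by $Y_\ell+t(T_\ell-Y_\ell)$ lowers the objective by at least $t(F_\ell-I_\ell)(T_\ell-Y_\ell)$.*

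*Proof.* All four sets are invariant under multiplying $x_k$ by $\kappa>0$ and the lines at $k$ by $\sqrt\kappa$. If $\hat x_k\ne x_k^\natural$, use this operation to move $\hat x_k$ toward $x_k^\natural$ at unit speed. The objective changes at rate at most $-w_k+\|A_PD_k(\hat x)\|_1$. By (2) this is negative for small $b$, which proves part 1.

In part 2, the flow terms on $\ell$ fall by exactly $tF_\ell(T_\ell-Y_\ell)$. The injection terms rise by at most $tI_\ell(T_\ell-Y_\ell)$. ∎

Call a relaxation *containing* if, for every dominant system and all sufficiently small $b$, every minimizer is exact at all buses and on all lines with clean flow meters.

**Theorem 1S (Optimality of the second-order cone).** *The sets $V$ and $K_{\rm soc}$ are containing. If a relaxation $K$ is containing, its tangent cone at $x^\natural$ contains the tangent cone of $K_{\rm soc}$.*

*Proof.* For the first claim, apply Lemma 2S with $T_\ell=1$ and $t=1$. The replacement preserves feasibility in both sets.

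Now let $K$ be containing, with tangent cone $\mathcal C$, which is closed and convex. Fix a line $\ell=(i,j)$ and $\zeta$ with $\Re\zeta<0$. Take a system without injection meters, with four flow meters per line, and with flow weights $W$ on $\ell$ and 1 elsewhere. Choose the voltage weights large enough for dominance. Attack only $\ell$, with $T_\ell=1+t\zeta$ and $t>0$ small.

Give all buses except $i$ a common unit vector $U$, and choose $U_i$ with $\langle U_i,U\rangle=1+t\zeta$. By Lemma 1S this point lies in $K$. It fits $\ell$ exactly and costs at most $Ct$, with $C$ independent of $W$.

Since $K$ is containing, a minimizer has the form $x^\natural+E_\ell(\zeta')$. Comparing costs gives $|\zeta'/t-\zeta|=O(1/W)$. As $E_\ell(\zeta'/t)\in\mathcal C$, letting $W\to\infty$ gives $E_\ell(\zeta)\in\mathcal C$. By closedness this also holds when $\Re\zeta=0$.

The tangent cone of every relaxation contains $\pm D_k(x^\natural)$. Let $z$ be tangent to $K_{\rm soc}$. Then $z-\sum_kz_kD_k(x^\natural)$ is also tangent to $K_{\rm soc}$, and it has the form $\sum_\ell E_\ell(\zeta_\ell)$. Linearizing the cone constraints gives $\Re\zeta_\ell\le0$. Hence $z\in\mathcal C$. ∎

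## C. Propagation at arbitrary operating points

Call a line *slack* if $|Y_\ell|<1$ and *tight* if $|Y_\ell|=1$. A line is tight exactly when its two Gram vectors are parallel. A face is *full* if all four of its lines are slack.

**Lemma 3S (Slack propagates).** *Let $\hat Y$ minimize a locally Lipschitz objective over the points of $K$ with the true magnitudes. Suppose that whenever $\hat Y_\ell\ne T_\ell$, moving this entry alone toward $T_\ell$ lowers the objective at a positive rate. Let $\ell$ be slack, with $\hat Y_\ell\ne T_\ell$.*

1. *If $K=K_{\rm sdp}$, each endpoint of $\ell$ is incident to another slack line.*
2. *If $K=K_{\rm cyc}$, the line $\ell$ lies in a full face.*

*Proof.* Replace a Gram vector $U_j$ by the normalization of $U_j+tu$, where $u\perp U_j$. This changes $Y_{jk}$ by $t\langle u,U_k\rangle+O(t^2)$. On a tight line the linear term vanishes. On any one slack line, it can be given any complex value by the choice of $u$.

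If $\ell$ is the only slack line at $j$, we can therefore move $Y_\ell$ toward $T_\ell$ at first order while the other lines change by $O(t^2)$. This contradicts optimality and proves part 1.

For part 2, suppose that every face containing $\ell$ has a tight line. Let $Y(t)$ be $\hat Y$ with $t(T_\ell-\hat Y_\ell)$ added on $\ell$. In a face containing $\ell=(j_0,j_1)$, walk along $j_1,j_2,\dots$ until the first tight line $(j_p,j_{p+1})$. Using that face's Gram vectors, perturb $U_{j_1}$ to produce the desired change on $\ell$. Then perturb $U_{j_2},\dots,U_{j_p}$ in turn, each cancelling the first-order change on the preceding slack line. The tight line changes by $O(t^2)$.

Thus, on every face, $Y(t)$ is within $O(t^2)$ of a feasible pattern. It therefore extends to a Hermitian matrix with unit diagonal and eigenvalues at least $-Ct^2$. It follows that $Y(t)/(1+Ct^2)$ is feasible. For small $t$ it has a lower objective, a contradiction. ∎

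**Definition 4S (Forcing sets).** Fix a bus $o$. A set $B\subseteq\mathcal N\setminus\{o\}$ is *forcing* if it induces a connected subgraph and the following rule enlarges it to $\mathcal N\setminus\{o\}$: when a bus of the set lies outside $N[o]$ and has exactly one neighbor outside the set, add that neighbor.

**Theorem 2S (Unbounded propagation).** *Let the system be dominant and let $\deg o\ge2$. There are arbitrarily small attacks at $o$ for which every minimizer over $K_{\rm sdp}$ has a slack, and hence wrong, line inside every forcing set.*

*In particular, on a ring every line not incident to $o$ is wrong. On $G_R$ with $o$ at the center, a perimeter line is wrong, and this also holds for $K_{\rm cyc}$.*

*Proof.* Fix a neighbor $j_1$ of $o$. Put $T_{oj_1}=1-\varepsilon-\varepsilon^2$, and $T_{oj}=1-\varepsilon$ for the other neighbors. For small $\varepsilon$, Lemma 2S supplies the hypotheses of Lemma 3S.

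Give all buses except $o$ a common vector $U$, and take $\langle U_o,U\rangle=1-\varepsilon$. This point costs $O(\varepsilon^2)$. Hence every minimizer has $\hat Y_{oj}=1-\varepsilon+O(\varepsilon^2)$, and all lines at $o$ are slack.

Suppose that all lines inside a forcing set $B$ are tight. Then the vectors in $B$ are parallel. When a bus $j$ adds its neighbor $i$, all other lines at $j$ are tight and $T_{ij}=1$. By Lemma 3S, the line $(i,j)$ is tight too. So all $U_k$ with $k\ne o$ are parallel.

Each neighbor $j$ of $o$ now has exactly one slack line, and Lemma 3S gives $\hat Y_{oj}=T_{oj}$. But parallel vectors give the same value of $|\hat Y_{oj}|$ for all $j$, a contradiction.

On a ring, the two ends of any line of $G-o$ form a forcing set. On $G_R$ the perimeter is forcing, because the non-corner buses of $Q_s$ add all of $Q_{s-1}$ for $s\ge2$.

It remains to treat $K_{\rm cyc}$. Suppose that no face is full. By Lemma 3S, all lines not at $o$ are tight and all lines at $o$ equal their targets. In a face containing $(o,j_1)$, the two lines at $o$ then have equal moduli, a contradiction.

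So a full face exists. After a reflection, we may assume that one lies above the row of $o$. Take a highest full face. If its top line is not on the perimeter, the face above it has a second slack line, because three tight lines force the fourth to be tight. This second line has target 1, so by Lemma 3S it lies in a full face. That face is higher, a contradiction. ∎

We next allow penalties. Fix the magnitudes at their true values and minimize $\sum_\ell f_\ell(Y_\ell;T_\ell)$, where each $f_\ell(\cdot\,;T):\mathbb C\to\mathbb R$ is convex. Assume that for some $0<\gamma\le\Lambda$, all $|Y|\le1$ and all $T$ on the unit circle near 1,
$$\gamma|Y-T|\le f_\ell(Y;T)-f_\ell(T;T)\le\Lambda|Y-T|. \tag{3}$$

The lower bound says that each one-line problem recovers physically valid data sharply. An example is $f_\ell=F_\ell(Y-T)-\mu\Re(x_\ell^\natural Y)$ for any $\mu\ge0$, when the true line angles are small enough. Indeed, $\Re(\bar T(T-Y))\ge0$, so $\Re(e^{\mathrm i\theta}(T-Y))\ge-|e^{\mathrm i\theta}-\bar T|\,|T-Y|$.

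**Theorem 3S (Penalized relaxations).** *Assume (3), let $\rho>120\Lambda/\gamma$ be an integer, and let $R>2\rho$. On $G_R$ there are arbitrarily small attacks, confined to the lines inside $[-2\rho,2\rho]^2$, for which every minimizer over $K_{\rm sdp}$ or $K_{\rm cyc}$ is wrong on a perimeter line.*

The proof is in Section E.1.

## D. Leakage of the semidefinite estimator

In this section $K=K_{\rm sdp}$.

### D.1 An exact solution

**Definition 5S (Symmetric system).** A system is *symmetric* if it has no injection meters and $F_\ell(\bar\zeta)=F_\ell(\zeta)$ for all $\ell$ and $\zeta$. We then put $c_\ell=F_\ell(1)$. By convexity, $F_\ell(\zeta)\ge c_\ell|\Re\zeta|$.

By the flow equations, the condition on $F_\ell$ holds when the true angles are equal and $\ell$ either is lossless or has four flow meters weighted alike at its two ends.

For $\varphi\in\mathbb R^{\mathcal N}$ and $j\ne o$, define
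$$P_j(\varphi)=\sum_{k\sim j,\ k\ne o}c_{jk}\sin(\varphi_j-\varphi_k).$$

**Lemma 4S (The error is a power flow).** *Let the system be symmetric and dominant. Let $\varphi_o=0$ and $0<\varphi_k<\pi/2$ for $k\ne o$. Suppose that*
$$P_j(\varphi)=0\quad(j\notin N[o]),\qquad |P_j(\varphi)|<c_{oj}\sin\varphi_j\quad(j\sim o).$$
*Attack $o$ with targets $T_{oj}=\cos\varphi_j$. If the attack is small enough for Lemma 2S, the unique minimizer is $\hat Y_{ij}=\cos(\varphi_i-\varphi_j)$.*

*Proof.* The point $\hat Y$ is feasible, with $U_k=(\cos\varphi_k,\sin\varphi_k)$. Put $\sigma_\ell=c_\ell$ on lines not at $o$, and $\sigma_{oj}=-P_j(\varphi)/\sin\varphi_j$. Then
$$\sum_{k\sim j}\sigma_{jk}\sin(\varphi_j-\varphi_k)=0$$
for every $j\ne o$. By antisymmetry it also holds for $j=o$.

Let $S$ be the real symmetric matrix with $S_{jk}=-\sigma_{jk}$ on lines, $S_{jj}=\sum_{k\sim j}\sigma_{jk}\cos(\varphi_j-\varphi_k)$, and zeros elsewhere. The last display gives $Se^{\mathrm i\varphi}=0$, so $S\cos\varphi=S\sin\varphi=0$.

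Write any $z\in\mathbb C^{\mathcal N}$ as $z_k=z_o\cos\varphi_k+t_k\sin\varphi_k$. The two null vectors give
$$z^*Sz=\sum_{(j,k)\in\mathcal L}\sigma_{jk}\sin\varphi_j\sin\varphi_k\,|t_j-t_k|^2 .$$
The lines at $o$ contribute zero, and all other coefficients are positive. Hence $S\succeq0$, and $Sz=0$ exactly when $t$ is constant on each component of $G-o$.

Now let $Y\succeq0$ have unit diagonal. Since $|\sigma_\ell|\le c_\ell$,
$$\sum_\ell F_\ell(T_\ell-Y_\ell)\ \ge\ \sum_\ell\sigma_\ell(T_\ell-\Re Y_\ell)\ =\ \sum_\ell\sigma_\ell(T_\ell-\hat Y_\ell)+\tfrac12\operatorname{tr}(SY).$$
The last sum is the cost of $\hat Y$, and $\operatorname{tr}(SY)\ge0$. So $\hat Y$ is optimal.

For any minimizer $Y$, equality forces $SY=0$. It also forces $Y_{oj}=T_{oj}$, because $|\sigma_{oj}|<c_{oj}$. Every component of $G-o$ contains a neighbor of $o$, so column $o$ of $Y$ has $t=0$ and equals $\cos\varphi$. Column $j$ then has entries $\cos\varphi_j\cos\varphi_k+t\sin\varphi_k$ on the component of $j$. The condition $Y_{jj}=1$ gives $t=\sin\varphi_j$. Thus $Y=\hat Y$ on every line. ∎

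### D.2 Lower bounds for all weights

**Definition 6S (Leakage).** For an integer $r\ge1$, let
$$\lambda(r)=\limsup_{\varepsilon\to0}\ \sup\ \frac{|\hat Y_e-1|}{\varepsilon}.$$
The supremum is over buses $o$, attacks of size $\varepsilon$ at $o$, minimizers $\hat Y$, and lines $e$ with both ends at distance at least $r$ from $o$. An empty supremum is zero.

Let $M$ be the $m\times n$ signed incidence matrix, $C=\operatorname{diag}(c_\ell)$ and $L=M^\top CM$. The *transfer matrix* is $\tau=ML^+M^\top C$. Its entry $\tau(e,f)$ is the potential difference across $e$ when a current $c_f$ is driven between the ends of $f$.

**Lemma 5S (Transfer factors bound the leakage).** *In a symmetric dominant system, let $f=(o,j_1)$ be a line. For all small $\eta>0$ there is an attack at $o$, with targets in $(0,1)$ and size at most $(\frac92+o(1))\eta^2$, whose unique minimizer satisfies*
$$1-\hat Y_e=\big(\tfrac12\tau(e,f)^2+o(1)\big)\eta^2$$
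*on every line $e$ of $G-o$. Hence $\lambda(r)\ge\tau(e,f)^2/9$ whenever $d(e,f)\ge r$.*

*Proof.* Let $h$ solve $Lh=c_f(\mathbf 1_{j_1}-\mathbf 1_o)$ with $h_o=0$. The maximum principle gives $0\le h\le h_{j_1}$. The equation at $o$ reads $\sum_jc_{oj}h_j=c_f$, so $h_{j_1}\le1$.

Let $L'$ be the weighted Laplacian of $G-o$, and put $\pi=L'h$. Then $\pi_j=0$ outside $N[o]$. For $j\sim o$ we have $\pi_j=c_f\mathbf 1[j=j_1]-c_{oj}h_j$, so $|\pi_j|\le c_{oj}$.

The map $P$ is unchanged by adding a constant on a component of $G-o$. Its values sum to zero on each component, and its derivative at 0 is $L'$. The inverse function theorem therefore gives a solution of $P(\varphi)=\eta\pi$ with
$$\varphi_k=\eta(2+h_k)+o(\eta)\qquad(k\ne o).$$
For small $\eta$, we have $|P_j(\varphi)|\le\eta c_{oj}<c_{oj}\sin\varphi_j$. Apply Lemma 4S and expand the cosines. ∎

**Lemma 6S (Crossing a cycle with a cut).** *Let $\Gamma$ be a cycle and $\partial Z$ the set of lines leaving a set $Z$ of buses. Let $\chi:\mathcal L\to\{0,1\}$ equal 1 on exactly one line of $\Gamma\cap\partial Z$. Suppose that $\chi(e)=\chi(f)$ whenever $e\in\Gamma$, $f\in\partial Z$ and $d(e,f)<r$. Then, for all positive $c_\ell$, there are lines with*
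$$d(e,f)\ge r\quad\text{and}\quad|\tau(e,f)|\ge\frac1{|\Gamma|\,|\partial Z|}.$$

*Proof.* Let $J$ be the signed indicator of $\Gamma$, and let $H=M\mathbf 1_Z$. We have $\tau M=M$ and $M^\top J=0$, so $\tau H=H$ and $J^\top\tau=0$. Therefore
$$\sum_{e\in\Gamma}\sum_{f\in\partial Z}\big(\chi(e)-\chi(f)\big)J_e\,\tau(e,f)\,H_f=\sum_e\chi(e)J_eH_e=\pm1 .$$
Only pairs with $d(e,f)\ge r$ contribute, and each contributes at most $|\tau(e,f)|$ in modulus. ∎

**Theorem 4S (Lower bounds on leakage).**

1. *Every symmetric dominant system has $\lambda(r)\ge(3nm)^{-2}$ if $6r+2\le\operatorname{tl}(G)$.*
2. *On $G_R$ with $R\ge4r$, every symmetric dominant system has $\lambda(r)\ge(1248r^2)^{-2}$.*
3. *For every $r$ there is a network of treewidth 2 and maximum degree 3 on which every symmetric dominant system with equal $c_\ell$ has $\lambda(r)\ge1/324$.*

*Proof.* **Part 1.** Fix a breadth-first search tree, and call the distance from its root the *level*. A *cluster* at level $k$ consists of the level-$k$ buses in one component of the subgraph on levels $\ge k$. Form a bag from each cluster and its neighbors at the previous level. These neighbors all lie in a single cluster, which we take as the parent.

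As in [9], this is a tree decomposition. Every line lies in a bag, and a bus occurs only in the bag of its cluster and in children of that bag. The diameter of a bag exceeds that of its cluster by at most 2. Hence some cluster, at level $k$, contains buses $s,s'$ at distance at least $6r$.

Join $s$ to $s'$ by a path within levels $\ge k$. Together with the two tree paths to their last common ancestor, it forms a cycle $\Gamma$. That ancestor has level at most $k-3r$. Let $Z$ be the set of buses of level below $k-r$. Put $\chi(\ell)=1$ if $\ell$ has an endpoint within distance $3r-1$ of $s$, and $\chi(\ell)=0$ otherwise.

A line with an endpoint within $3r-1$ of $s'$ has both ends at distance at least $3r$ from $s$, so it has $\chi=0$. The cycle meets $\partial Z$ once on each tree path, at distance $r$ from $s$ and from $s'$ respectively. Exactly one of these two lines has $\chi=1$.

Suppose that an endpoint $z$ of $e\in\Gamma$ is within $r-1$ of $f\in\partial Z$. Then the level of $z$ lies in $[k-2r,k-1]$. So $z$ is on one of the tree paths, within $2r$ of $s$ or of $s'$. Both $e$ and $f$ have an endpoint within $3r-1$ of that same bus, which gives $\chi(e)=\chi(f)$. Apply Lemmas 6S and 5S with $|\Gamma|\le n$ and $|\partial Z|\le m$.

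**Part 2.** Take $\Gamma=Q_{2r}$ and $Z=[-4r,-1]\times[-4r,4r]$. Then $|\Gamma|=16r$ and $|\partial Z|\le24r+2\le26r$. Let $\chi$ indicate the lines in the open upper half-plane.

The cycle crosses the cut at heights $2r$ and $-2r$. Suppose that $e\in\Gamma$, $f\in\partial Z$ and $d(e,f)<r$. Then $f$ joins columns $-1$ and $0$, the line $e$ is on the top or bottom side of $\Gamma$, and their heights have the same sign. So Lemma 6S applies and gives a pair at distance at least $r$ with $|\tau(e,f)|\ge1/(416r^2)$. Apply Lemma 5S.

**Part 3.** Identify the corresponding leaves of two complete binary trees of depth $r$. With unit conductances, the resistance between the roots is $\varrho=2\sum_{k=1}^r2^{-k}<2$. Take two copies of this graph and join corresponding roots by lines $e$ and $f$.

The result is series-parallel, has maximum degree 3, and has $d(e,f)=2r$. The series and parallel laws give $|\tau(e,f)|=1/(2+2\varrho)>1/6$. Apply Lemma 5S. ∎

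### D.3 A nearly matching upper bound

Dragan and Köhler [13] proved the following. If $G$ has a tree decomposition whose bags have radius at most $\rho$ in $G$, then $G$ has a spanning tree in which the ends of every line are at distance at most $2\rho\lfloor\log_2n\rfloor$. We use this with $\rho=\operatorname{tl}(G)$.

**Theorem 5S (Upper bound on leakage).** *For every true state and every $\delta>0$, some dominant system has $\lambda(r)\le\delta$ for all $r>2\operatorname{tl}(G)\lfloor\log_2n\rfloor$. The system is symmetric if the true angles are equal.*

*Proof.* For unit vectors $U_0,\dots,U_p$, put $\Delta_k=U_k-U_{k-1}$ and $a_k=\langle U_{k-1},U_k\rangle-1$. Then $\|\Delta_k\|^2\le2|a_k|$, and
$$\langle U_0,U_p\rangle-1=\sum_ka_k-\sum_{l<k}\langle\Delta_l,\Delta_k\rangle .$$
Consequently
$$|\langle U_0,U_p\rangle-1|\le p\sum_k|a_k|. \tag{4}$$

Use four flow meters per line, with weight $W$ on the spanning tree of [13] and weight 1 elsewhere. Use no injection meters, and choose the voltage weights large enough for dominance. Consider a small attack of size $\varepsilon$ at $o$. The implied constants below are independent of $W$ and of the attack.

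On each tree line, let $Y'_\ell$ minimize $F_\ell(\,\cdot-T_\ell)$ over the unit disc. Then $Y'_\ell=1+O(\varepsilon)$, and $Y'_\ell=1$ on tree lines not at $o$. Choosing unit vectors successively along the tree extends $Y'$ to a feasible point. By (4), its total cost on the non-tree lines is $O(\varepsilon)$.

A minimizer $\hat Y$ pays at least as much as $Y'$ on each tree line at $o$. It therefore pays $O(\varepsilon)$ on the other tree lines, where it must satisfy $|\hat Y_\ell-1|=O(\varepsilon/W)$.

If both ends of $e$ are farther than $2\operatorname{tl}(G)\lfloor\log_2n\rfloor$ from $o$, the tree path between them avoids $o$. Then (4) gives $|\hat Y_e-1|=O(\varepsilon/W)$. Take $W$ large. ∎

### D.4 Errors in the angles

On a lossless line, $F_\ell(\zeta)=\alpha_\ell|\Re(x^\natural_\ell\zeta)|+\omega_\ell|\Im(x^\natural_\ell\zeta)|$. The coefficients $\alpha_\ell,\omega_\ell>0$ are the effective weights of its reactive and active meters.

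**Corollary 1S (Loaded states).** *Let $G$ be 2-connected and lossless, with no injection meters, and fix a bus $o$. For almost all $(\alpha,\omega)$, and all voltage weights that are dominant at the flat state, there are arbitrarily small attacks at $o$ with the following properties at every true state close enough to the flat one.*

1. *The LP and SOCP estimates have the true magnitudes and the true angles on all lines.*
2. *Every SDP minimizer is wrong on every line of $G-o$.*
3. *If no true line angle is zero, each bus outside $N[o]$ is incident to a line on which the SDP overestimates the absolute angle.*
4. *Suppose that $j\notin N[o]$ has a larger true angle than each neighbor $k$, and that $\omega_{jk}$ exceeds the sum of the other $\omega_\ell$ at $k$. Then the least-squares Step 2 of [1], applied to an SDP minimizer, returns a wrong angle difference on a line at $j$.*

## E. Proofs

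### E.1 Proof of Theorem 3S

For a bus $k=(k_1,k_2)$, put
$$u_k=(k_1+\mathrm ik_2)\,\min\{1,\ \max\{0,\ 2-\|k\|_\infty/\rho\}\}.$$
This vanishes when $\|k\|_\infty\ge2\rho$. The box $[-2\rho,2\rho]^2$ contains at most $40\rho^2$ lines, and on each of them $|u_i-u_j|\le1+2\sqrt2<4$. Attack with targets $T_{ij}=\exp(\mathrm i\varepsilon\Im(u_i\bar u_j))$.

The unit vectors proportional to $(1,\sqrt\varepsilon\,u_k)$ give a feasible point with
$$Y_{ij}-T_{ij}=-\tfrac\varepsilon2|u_i-u_j|^2+O(\varepsilon^2).$$
By (3), every minimizer therefore satisfies
$$\gamma\sum_\ell|\hat Y_\ell-T_\ell|\le320\Lambda\rho^2\varepsilon+O(\varepsilon^2). \tag{5}$$

Suppose that all lines of $\hat Y$ are tight. Then the product of $\hat Y$ around every face is 1, and so is its product around every $Q_s$. For $s\le\rho$, the shoelace formula shows that the product of $T$ around $Q_s$ is $\exp(\pm8\mathrm is^2\varepsilon)$. All factors have modulus 1, so
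$$\sum_{\ell\in Q_s}|\hat Y_\ell-T_\ell|\ge|1-e^{8\mathrm is^2\varepsilon}|=8s^2\varepsilon-O(\varepsilon^2).$$
Summing over $s\le\rho$ gives at least $\frac83\rho^3\varepsilon-O(\varepsilon^2)$. Since $\rho>120\Lambda/\gamma$, this contradicts (5) for small $\varepsilon$. Thus some line is slack.

Convexity and (3) supply the hypotheses of Lemma 3S. Every target has modulus 1, so the lemma applies to every slack line.

For $K_{\rm sdp}$, a tight perimeter would force all vectors to be parallel, working inward as in Theorem 2S with every bus now allowed to force. For $K_{\rm cyc}$, a full face exists, and the top line of a highest full face lies on the perimeter, as in the same proof. In both cases a perimeter line is slack. ∎

### E.2 Proof of Corollary 1S

At the flat state the system is symmetric, with $c=\alpha$. Fix a line $f$ at $o$. Every other line $e$ shares a cycle with $f$, so $\tau(e,f)\ne0$ for almost all $\alpha$ [7]. Indeed, $\tau(e,f)$ is rational in $\alpha$, and it is nonzero when $\alpha$ indicates a connected spanning subgraph whose only cycle contains $e$ and $f$. For almost all $\omega$, no signed sum of the $\omega_\ell$ at a bus vanishes.

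Use the targets of Lemma 5S with a small $\eta$. They lie in $(0,1]$, so the point $Y=T$ belongs to $K_{\rm soc}$ and has zero cost. Since $A$ is injective, this proves part 1.

At the flat state, the unique SDP minimizer satisfies
$$0<\Re\hat x_e<\Re x_e^\natural\qquad\text{on every line }e\text{ of }G-o. \tag{6}$$
The data depend continuously on the true state, and the objective is coercive. So, as the true state tends to the flat one, all minimizers tend to this unique minimizer. Hence (6) persists nearby, which proves part 2.

Multiplying all $x_{kj}$ at a bus $k$ by $e^{\mathrm it}$ preserves feasibility. Under this rotation, $\Im x_{kj}$ changes at rate $\Re\hat x_{kj}$ and $\Re x_{kj}$ changes at rate $-\Im\hat x_{kj}$. By taking $\eta$ and then the neighborhood small, we make these rates as close to 1 and 0 as we wish.

Suppose that every line at $k\notin N[o]$ has a nonzero active residual. Then the objective changes at a rate close to a signed sum of the $\omega_\ell$. This sum is nonzero, so one direction of rotation improves the objective, a contradiction. Hence some line $e$ at $k$ has $\Im\hat x_e=\Im x^\natural_e\ne0$. Together with (6), this proves part 3.

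Under the hypothesis of part 4, rotating a neighbor $k$ improves the objective unless $\Im\hat x_{jk}=\Im x^\natural_{jk}$. By (6), it follows that $\angle\hat x_{jk}>\theta_j-\theta_k$ for every neighbor $k$, where $\theta$ denotes the true angles. The normal equation of Step 2 at $j$ then gives
$$\sum_{k\sim j}(\hat\theta_j-\hat\theta_k)=\sum_{k\sim j}\angle\hat x_{jk}>\sum_{k\sim j}(\theta_j-\theta_k).$$
So at least one recovered angle difference at $j$ is wrong. ∎
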